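\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wO}{\widetilde{O}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks

\title{The query complexity of computing eigenvalues of sparse diagonalizable matrices in superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

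\begin{document}
\maketitle

\begin{abstract}
Phase estimation attaches to every eigenvector in a superposition an estimate of its eigenvalue. Shao extended this task to $s$-sparse diagonalizable matrices, stated the bound $\wO(s\rho^2\kappa^2/\epsilon^2)$ for real eigenvalues, and expected that the dependence on $\kappa$ could be made linear. Here $\rho$ bounds the eigenvalues, $\kappa$ bounds the condition number of the eigenvector matrix, and $\epsilon$ is the precision. We show that, in these parameters, it cannot.

We count sparse-oracle queries at constant output error, with $s$, $\kappa$ and $\rho/\epsilon$ sufficiently large. If each eigenvector must receive a single number, as the problem is stated, the complexity for real eigenvalues is $\Theta(\sqrt s\,\rho\kappa^4/\epsilon)$. Given a bound $\alpha\in[\rho,\rho\kappa]$ on the norm of the matrix, it is $\Theta(\sqrt s\,\alpha\kappa^3/\epsilon)$. Up to logarithmic factors the same holds for complex eigenvalues, with no assumption on the input state. If an eigenvector may receive a superposition of estimates, the complexity for real eigenvalues is $\widetilde\Theta(\sqrt s\,\rho\kappa^2/\epsilon)$, where the lower bound assumes $\rho/\epsilon\ge\kappa^{\Omega(1)}$. In that reading Shao's exponent of $\kappa$ is optimal.
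\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) is useful as a subroutine because it acts on all eigenvectors of a Hermitian matrix at once. Shao \cite{Shao} asked for the same operation when the matrix is only diagonalizable. For $s$-sparse matrices with real eigenvalues he stated the complexity $\wO(s\rho^2\kappa^2/\epsilon^2)$. For complex eigenvalues he stated $\wO(s\rho^3\kappa^6/\epsilon^3)$, assuming that the input state pairs each eigenvector with its complex conjugate. He closed with the expectation that the dependence on $\kappa$ and $1/\epsilon$ can be made linear. In this paper we study how far these bounds can be improved.

Let $\cM(s,\rho,\alpha,\kappa)$ be the class of matrices $M=E\diag(\lambda_1,\ldots,\lambda_n)E^{-1}$, of any size $n$, such that $M$ has at most $s$ nonzero entries in each row and column, the columns $\ket{E_j}$ of $E$ are unit vectors, and
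\[
|\lambda_j|\le\rho,\qquad \|M\|\le\alpha,\qquad \|E\|\,\|E^{-1}\|\le\kappa .
\]
Let $\cM_{\mathbb R}$ be the subclass with real eigenvalues. Since $\max_j|\lambda_j|\le\|M\|\le\rho\kappa$, we always assume
\[
0<\epsilon\le\rho\le\alpha\le\rho\kappa .
\]
The two bounds quoted above assume nothing about the norm, which corresponds to $\alpha=\rho\kappa$.

\begin{prob}[Shao \cite{Shao}]\label{prob}
Given sparse access to $M$ and a circuit that prepares $\ket\phi=\sum_j\beta_j\ket{E_j}$, output a state proportional to
\begin{equation}\label{eq:valid}
\sum_{j=1}^n\beta_j\ket{\ell_j}\ket{E_j}.
\end{equation}
The first register has an orthonormal basis indexed by distinct numbers. In the \emph{sharp} version, each label $\ket{\ell_j}$ is a basis state $\ket{\tilde\lambda_j}$ with $|\tilde\lambda_j-\lambda_j|\le\epsilon$. In the \emph{soft} version, it is any unit vector in the span of such basis states.
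\end{prob}

The sharp version is the one stated in \cite{Shao,ShaoLiu}. The soft version covers what QPE produces, and the appendix of \cite{Shao} treats the first as shorthand for the second. We will see that their complexities differ.

A normalized state of the form \eqref{eq:valid} is called \emph{valid}. An algorithm solves Problem~\ref{prob} with error $\delta$ if its output is within trace distance $\delta$ of a mixture of valid states. Thus the labels may be random, and they may depend on $M$ and $\ket\phi$ in any way. Our lower bounds hold for $\delta=1/3$, and our upper bounds hold for every constant $\delta\in(0,1/3]$. We count only queries to the sparse oracles of $M$, which are recalled in Appendix~\ref{app:tools}. The notation $\wO$ hides powers of $\log(2\alpha\kappa/\epsilon)$.

\subsection{Our results}

When eigenvectors are nearly parallel, the expansion of $\ket\phi$ can contain large terms that cancel. Giving two such terms different labels destroys the cancellation. Sharp labels must change somewhere along the spectrum, and we build matrices for which the output is dominated by the places where they change. This gives our main result.

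\begin{thm}[Informal version of Theorems \ref{thm:lower-sharp} and \ref{thm:upper-sharp}]\label{inf:1}
Let $s$, $\kappa$ and $\rho/\epsilon$ exceed absolute constants. On $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$, the sharp version of Problem~\ref{prob} has query complexity
\[
\Theta(\sqrt s\,\alpha\kappa^3/\epsilon).
\]
Without a bound on the norm, it is $\Theta(\sqrt s\,\rho\kappa^4/\epsilon)$.
\end{thm}

So the bounds for real eigenvalues in \cite{Shao,ShaoLiu} cannot hold for the problem as literally stated, even when $\|M\|\le1$. The same obstruction appears in a task with no label register. Projecting $\ket\phi$ onto the eigenvalues below a threshold needs $\Omega(\sqrt s\,\alpha\kappa^3/\epsilon)$ queries, even if the algorithm may place the threshold anywhere in an interval of length $\epsilon$ (Corollary~\ref{cor:bisection}).

For soft labels, one might hope that the spectral radius can replace the norm, since the sparse oracles return the entries exactly. We rule this out.

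\begin{thm}[Informal version of Theorems \ref{thm:lower-soft} and \ref{thm:upper-soft}]\label{inf:2}
Let $s$ and $\kappa$ be sufficiently large, and let $\rho/\epsilon$ be at least a fixed positive power of $\kappa$. On $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$, the soft version of Problem~\ref{prob} has query complexity $\widetilde\Theta(\sqrt s\,\alpha\kappa/\epsilon)$. Without a bound on the norm, it is $\widetilde\Theta(\sqrt s\,\rho\kappa^2/\epsilon)$.
\end{thm}

In particular, no algorithm uses $\kappa^{2-c}\poly(s,\rho/\epsilon,\log n)$ queries for a constant $c>0$. In the soft reading of Shao's bound, $s$ can be lowered to $\sqrt s$ and $(\rho/\epsilon)^2$ to $\rho/\epsilon$, but $\kappa^2$ has to stay.

Finally, with sharp labels, complex eigenvalues cost essentially no more than real ones. The conjugate eigenvectors are not needed.

\begin{thm}[Informal version of Theorem \ref{thm:complex}]
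On $\cM(s,\rho,\alpha,\kappa)$, the sharp version of Problem~\ref{prob} can be solved for every input state with $\wO(\sqrt s\,\alpha\kappa^3/\epsilon)$ queries. In the range of Theorem~\ref{inf:1}, this is optimal up to logarithmic factors.
\end{thm}

\subsection{Related works}

For real eigenvalues and a block-encoding with normalization $\alpha$, Shao and Liu \cite{ShaoLiu} stated the bound $\wO(\alpha\kappa/\epsilon)$. Low and Su \cite{LowSu} estimate one eigenvalue from an approximate eigenvector with $O(\alpha\kappa/\epsilon)$ queries. Alase and Karuvade \cite{AK} formalized the soft version and pointed out that \cite{Shao} does not control the error of the Fourier step. Their own bound is $O(\alpha\kappa^5/\epsilon)$ at constant error. Our Theorem~\ref{thm:upper-soft} attains the scaling stated in \cite{ShaoLiu}, and we include its short proof to certify that Theorem~\ref{inf:2} is tight. Dalzell and Su \cite{DS} implement oblique spectral projections for complex spectra at a cost nearly linear in the inverse of a promised gap. We assume no gap.

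The lower bounds we know for Problem~\ref{prob} come from Hermitian matrices: the Heisenberg limit $\Omega(\alpha/\epsilon)$ discussed in \cite{LowSu}, and sparse-oracle bounds such as those of Patel \cite{Patel}. They do not involve $\kappa$. An, Liu, Wang and Zhao \cite{ALWZ} derived lower bounds from non-normality for a different task, the solution of differential equations. Obtaining a factor $\sqrt s$ by hiding a search problem in each row goes back at least to Low \cite{Low}. The factor $\sqrt s$ in our upper bounds is taken from Bravo-Prieto, Harrow and Kothari \cite{BHK} and Berry, Rawat, Simon and Low \cite{BRSL}.

For Hermitian matrices, assigning one estimate to each eigenvector by shifting the rounding grid at random is due to Ambainis \cite{Amb12} and Ta-Shma \cite{TaShma}. Rall \cite{Rall} studies deterministic rounding under a promise on the spectrum. Our algorithms use a coherent form of the random shift. They also use the history states of \cite{Shao}, tapered clocks \cite{LP}, and the Cauchy--Pompeiu formula for diagonalizable matrices (see \cite{Nev}). The weighting of variables in Section~\ref{sec:complex} is similar in spirit to the block preconditioning in \cite{DS}.

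\subsection{Organization of the paper}

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:real} gives matching algorithms for real eigenvalues, and Section~\ref{sec:complex} treats complex eigenvalues. Appendix~\ref{app:tools} states the results that we quote, and Appendix~\ref{app:H} proves one lemma.

\section{Lower bounds for matrices that only have real eigenvalues}\label{sec:lower}

\subsection{Main idea}

The matrix $\left(\begin{smallmatrix}0&0\\ \kappa r&r\end{smallmatrix}\right)$ has eigenvalues $0$ and $r$. The expansion of $\ket0$ in its eigenvectors is $(\ket0-\kappa\ket1)+\kappa\ket1$, so \eqref{eq:valid} becomes
\[
\ket{\ell_0}\ket0+\kappa\big(\ket{\ell_1}-\ket{\ell_0}\big)\ket1 .
\]
A change of label is amplified by $\kappa$, however small $r$ is. Now link about $\kappa^2$ such pairs into a chain whose eigenvalues cover an interval longer than $2\epsilon$, so that $r\approx\epsilon/\kappa^2$, and spread the input evenly. Sharp labels must change at least once, and one change already carries a constant fraction of the output.

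To each amplified coordinate we attach a coupling of size either $0$ or about $r/\kappa$, followed by a second amplification by $\kappa$. The output then reveals whether the coupling is present. The three factors $\kappa$, $1/\kappa$, $\kappa$ keep the condition number at $O(\kappa)$. Finally, we realize the coupling as $\alpha$ times a small eigenvalue of a sparse Hermitian matrix. Deciding whether that eigenvalue vanishes takes $\Omega(\sqrt s\,\alpha\kappa/r)$ queries. For soft labels, a similar construction works with $r\approx\epsilon$.

\subsection{Two building blocks}

The first lemma is a form of the classical formula for functions of triangular matrices \cite[Chapter 4]{Higham}. We count a vertex among its own ancestors and descendants.

\begin{lem}\label{lem:dag}
Consider a directed acyclic graph with at most one directed path between any two vertices. Let $G$ have distinct diagonal entries $G_{vv}=\lambda_v$, entries $G_{vu}=w(u\to v)$ on the edges, and zeros elsewhere. Let $P_v$ be the spectral projection of $G$ for $\lambda_v$. If $v$ lies on a path $\pi$ from $x$ to $z$, then
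\begin{equation}\label{eq:path}
\bra zP_v\ket x=\frac{\prod_{\text{\rm edges }e\text{\rm\ of }\pi}w(e)}{\prod_{u\in\pi,\,u\ne v}(\lambda_v-\lambda_u)} .
\end{equation}
Otherwise this entry is zero.

Suppose also that every vertex has at most $D$ ancestors and at most $D$ descendants, and that all entries \eqref{eq:path} have modulus at most $K$. Then the matrix $F$ of unit eigenvectors satisfies $\|F\|\le\sqrt D$ and $\|F^{-1}\|\le D^{3/2}K$.
\end{lem}

\begin{proof}
The Neumann series in the off-diagonal part of $G$ is finite and gives
\[
\bra z(\zeta-G)^{-1}\ket x=\prod_e w(e)\prod_{u\in\pi}(\zeta-\lambda_u)^{-1}.
\]
Taking the residue at $\lambda_v$ proves \eqref{eq:path}.

Column $v$ of $F$ is a unit vector supported on the descendants of $v$. So each row of $F$ has at most $D$ nonzero entries, and Cauchy--Schwarz gives $\|F\|\le\sqrt D$. Row $v$ of $F^{-1}$ is supported on the ancestors of $v$ and has norm $\|P_v\|\le DK$. The same argument applied to the adjoint bounds $\|F^{-1}\|$.
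\end{proof}

We will repeatedly use the following consequence. If the diagonal entries along a path are at least $\Delta$ apart, then \eqref{eq:path} is bounded by the product of the \emph{gains} $|w(e)|/\Delta$ of its edges.

For even $N\ge4$ and $p\ge1$, let $\mathcal Y_0$ and $\mathcal Y_1$ be the sets of arrays $y\in\{0,1\}^{N\times p}$ that have at most one $1$ in each row and have total weight $N/2$ and $N/2+1$, respectively. Each $y\in\mathcal Y_0$ has $Np/2$ Hamming neighbours in $\mathcal Y_1$, and each $y\in\mathcal Y_1$ has $N/2+1$ in $\mathcal Y_0$. By Proposition~\ref{prop:adv}, distinguishing the two sets takes $\Omega(N\sqrt p)$ quantum queries.

\begin{lem}\label{lem:H}
There are absolute constants $g,\tau\in(0,1)$ with the following property. For all $N,p$ as above there are a unit vector $\ket e$ and real symmetric matrices $H_y$, $y\in\mathcal Y_0\cup\mathcal Y_1$, of size $N(p+2)$, such that:
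\begin{enumerate}
\item[(a)] $\|H_y\|\le2$ and $H_y$ is $(p+5)$-sparse. Its nonzero pattern does not depend on $y$, and each entry depends on at most one bit of $y$.
\item[(b)] Every eigenvalue $\mu$ of $H_y$ is either \emph{low}, meaning $\mu\in\{0,\sigma_y\}$, or \emph{high}, meaning $|\mu|\ge g$. Here $\sigma_y=0$ on $\mathcal Y_0$, and $\tau/(2N)\le\sigma_y\le2\tau/N$ on $\mathcal Y_1$.
\item[(c)] $\ket e$ is the sum of an eigenvector for $\sigma_y$ and a vector of norm at most $1/10$ in the span of the high eigenvectors.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:H}.

\subsection{The reduction}

It suffices to treat $1\le\alpha\le\kappa$ and to construct hard matrices in $\cM_{\mathbb R}(s,C,C\alpha,C\kappa)$ for a constant $C\ge1$. Indeed, for general parameters we run the construction with
\[
\kappa'=\kappa/C,\qquad \alpha'=\min\{\alpha/\rho,\kappa'\}\ge\alpha/(C\rho),\qquad \epsilon'=C\epsilon/\rho,
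\]
and multiply the matrices by $\rho/C$. All proofs in this section use this normalization.

Let $s\ge15$. Given a spacing $r>0$ and a constant $\theta\ge1$, put $p=\lfloor(s-13)/2\rfloor$ and let $N$ be the largest even integer not exceeding $\tau\alpha\kappa/(2\theta r)$. We will have $r\le1$ and $\kappa$ large, so $N\ge4$. Lemma~\ref{lem:H}(b) gives
\begin{equation}\label{eq:sigma}
\frac{\theta r}{\kappa}\le\alpha\sigma_y\le\frac{8\theta r}{\kappa}\qquad(y\in\mathcal Y_1).
\end{equation}
In particular, every low $\mu$ satisfies $0\le\mu\le8\theta r/\kappa$.

A \emph{gadget} consists of a real pencil $G(\mu)=G_0+\mu G_1$, a unit vector $\ket a$, and a set of \emph{marked} vertices. We require that $G(\mu)$ has the form in Lemma~\ref{lem:dag} for all low and high $\mu$, that $G_0$ is $3$-sparse, and that $G_1$ is $2$-sparse. Set
\begin{equation}\label{eq:My}
M_y=G_0\otimes I+G_1\otimes H_y,\qquad \ket\phi=\ket a\ket e .
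\end{equation}
The sparsity of $M_y$ is at most $3+2(p+5)\le s$. A query to $M_y$ costs $O(1)$ queries to $y$, and $\ket\phi$ does not depend on $y$.

Let $(\mu_i,\ket{h_i})$ be orthonormal eigenpairs of $H_y$. Then $M_y=\sum_iG(\mu_i)\otimes\ket{h_i}\bra{h_i}$, so $M_y$ is diagonalizable with real eigenvalues. We take the eigenbasis formed by the unit eigenvectors of these blocks. Every valid state is then proportional to an orthogonal sum
\begin{equation}\label{eq:blocks}
\sum_i\langle h_i|e\rangle\,\Psi(\mu_i)\otimes\ket{h_i},\qquad
\Psi(\mu)=\sum_v\ket{\ell_v}\otimes P_v(\mu)\ket a,
\end{equation}
where each block has its own labels.

\begin{prop}\label{prop:reduction}
Suppose that, for every allowed choice of labels,
\begin{enumerate}
\item[(i)] $\|\Psi(\mu)\|^2\le2$ for high $\mu$, and $\|\Psi(\mu)\|^2\ge1/5$ for low $\mu$;
\item[(ii)] $\Psi(0)$ vanishes on the marked vertices;
\item[(iii)] for $y\in\mathcal Y_1$, the marked vertices carry at least $99\%$ of $\|\Psi(\sigma_y)\|^2$.
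\end{enumerate}
Then producing a mixture of the normalized states \eqref{eq:blocks} with error $1/3$ takes $\Omega(\sqrt s\,\alpha\kappa/(\theta r))$ queries.
\end{prop}

\begin{proof}
By (i) and Lemma~\ref{lem:H}(c), the high blocks contribute at most $0.02$ to the squared norm of \eqref{eq:blocks}. The blocks with $\mu_i=\sigma_y$ contribute at least $0.198$, and the other blocks contribute nothing. So the high blocks have probability less than $0.1$.

Measure the vertex. By (ii) and (iii), it is marked with probability less than $0.1$ if $y\in\mathcal Y_0$, and more than $0.89$ if $y\in\mathcal Y_1$. These bounds pass to mixtures. With error $1/3$ they become $0.44$ and $0.55$. Hence $O(1)$ runs distinguish $\mathcal Y_0$ from $\mathcal Y_1$, which needs $\Omega(N\sqrt p)$ queries.
\end{proof}

\subsection{Main results}

\begin{thm}\label{thm:lower-sharp}
There is a constant $c>0$ such that the following holds for $s\ge15$, $\kappa\ge1/c$, $\epsilon\le c\rho$ and $\rho\le\alpha\le\rho\kappa$. Solving the sharp version of Problem~\ref{prob} on $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$ with error $1/3$ takes at least $c\sqrt s\,\alpha\kappa^3/\epsilon$ queries. This holds for a known input state and matrices of size $\poly(s,\kappa,\rho/\epsilon)$.
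\end{thm}

\begin{proof}
The constants in $O(\cdot)$ are absolute. We take $\theta$ to be a large constant, then require $\kappa$ to be large in terms of $\theta$, and $\epsilon$ to be small.

\emph{The gadget.} Put $m=\lceil\kappa^2\rceil$ and $r=\epsilon/m$. The vertices are $0,1,\ldots,4m$, with diagonal entries
\[
\lambda_v=vr+\big(1+(v\bmod4)\big)\mu .
\]
For $0\le i<m$, \emph{cell} $i$ consists of the vertices $4i,\ldots,4i+4$ and the edges
\[
4i\xrightarrow{\,-\kappa r\,}4i+1,\qquad
4i+4\xrightarrow{\,\kappa r\,}4i+1,\qquad
4i+1\xrightarrow{\,\alpha\mu\,}4i+2\xrightarrow{\,\kappa r\,}4i+3 .
\]
We call the multiples of $4$ \emph{sources}, mark the vertices $4i+3$, and take $\ket a=(m+1)^{-1/2}\sum_{i=0}^m\ket{4i}$. Each vertex has at most $7$ ancestors and at most $7$ descendants. For $|\mu|\le2$, the matrix $G(\mu)$ has spectral radius $O(1)$ and norm $O(\alpha)$.

\emph{Conditioning.} For low $\mu$,
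\begin{equation}\label{eq:spacing}
|\lambda_u-\lambda_v-(u-v)r|\le3\mu\le24\theta r/\kappa\le r/2 .
\end{equation}
So the diagonal entries are at least $r/2$ apart. By \eqref{eq:sigma}, the three gains along a maximal path are at most
\begin{equation}\label{eq:lowgain}
2\kappa,\qquad16\theta/\kappa,\qquad2\kappa .
\end{equation}
For high $\mu$, two entries with the same residue modulo $4$ differ by a nonzero multiple of $r$. Two entries with different residues differ by at least $g-4\epsilon\ge g/2$. The vertices of a path have different residues, so the gains are
\begin{equation}\label{eq:highgain}
O(\epsilon/\kappa),\qquad O(\alpha)=O(\kappa),\qquad O(\epsilon/\kappa).
\end{equation}
In both cases every product of consecutive gains is $O(\theta\kappa)$. By Lemma~\ref{lem:dag}, the eigenvector matrix of $M_y$ satisfies $\|E\|=O(1)$ and $\|E^{-1}\|=O(\theta\kappa)$.

\emph{Conditions (i) and (ii).} The component of $\Psi(\mu)$ at the source $4i$ is $(m+1)^{-1/2}\ket{\ell_{4i}}$. So the sources contribute exactly $1$ to $\|\Psi(\mu)\|^2$. For high $\mu$, \eqref{eq:highgain} shows that each of the other $3m$ components has norm $O(\epsilon/\sqrt{m+1})$. This proves (i). At $\mu=0$, every path from a source to a marked vertex contains an edge of weight zero. This proves (ii).

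\emph{Condition (iii).} Let $\mu=\sigma_y>0$, and write $\alpha\mu=\vartheta r/\kappa$ with $\theta\le\vartheta\le8\theta$. Call a cell \emph{broken} if its five labels are not all equal. Since $\lambda_{4m}-\lambda_0=4\epsilon>2\epsilon$, we have $\ket{\ell_0}\ne\ket{\ell_{4m}}$. So the number $B$ of broken cells is at least $1$.

Let $z$ be one of the three inner vertices of a cell. Only vertices $v$ of that cell can have $\bra zP_v\ket a\ne0$. If the cell is not broken, the component at $z$ is the common label times $\sum_v\bra zP_v\ket a=\langle z|a\rangle=0$.

Suppose that cell $i$ is broken. By \eqref{eq:lowgain} and $\sqrt{m+1}\ge\kappa\ge\theta$, the components at $4i+1$ and $4i+2$ have norm $O(1)$. The two paths from sources to $4i+3$ have weights $-\vartheta\kappa r^3$ and $\vartheta\kappa r^3$. By \eqref{eq:path}, each weight multiplies a third divided difference of the labels. Using \eqref{eq:spacing}, the component at $4i+3$ is therefore
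\[
\frac{\vartheta\kappa}{6\sqrt{m+1}}\Big(\ket{\ell_{4i}}-4\ket{\ell_{4i+1}}+6\ket{\ell_{4i+2}}-4\ket{\ell_{4i+3}}+\ket{\ell_{4i+4}}+O(\theta/\kappa)\Big).
\]
No nonempty proper sublist of $1,-4,6,-4,1$ sums to zero. Indeed, the positive terms can sum to $0,1,2,6,7,8$ and the negative terms to $0,-4,-8$, and the two matches come only from the empty list and the full list. The labels are basis vectors and are not all equal. Hence their fourth difference is a nonzero integer vector and has norm at least $1$. For large $\kappa$, the marked component then has norm at least $\theta/24$.

Thus the marked vertices contribute at least $B\theta^2/576$ to $\|\Psi(\mu)\|^2$, and the others contribute $1+O(B)$. Since $B\ge1$, a large absolute constant $\theta$ gives (iii). Proposition~\ref{prop:reduction} with $r=\Theta(\epsilon/\kappa^2)$ completes the proof.
\end{proof}

\begin{cor}\label{cor:bisection}
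Take the parameters as in Theorem~\ref{thm:lower-sharp}, and put $\phi_t=\sum_{j:\lambda_j\le t}\beta_j\ket{E_j}$. Preparing $\phi_t/\|\phi_t\|$ with error $1/3$, for a possibly random threshold $t\in[\epsilon,2\epsilon]$ chosen by the algorithm, takes $\Omega(\sqrt s\,\alpha\kappa^3/\epsilon)$ queries. This holds under the promise that $\|\phi_t\|=\Theta(1)$ for all such $t$.
\end{cor}

\begin{proof}
Repeat the preceding proof with scalar labels, equal to $1$ if $\lambda_v\le t$ and to $0$ otherwise. In a low block the $\lambda_v$ increase with $v$, so exactly one cell is broken. At least $m/4$ sources have label $1$, so $1/5\le\|\Psi(\mu)\|^2\le O(\theta^2)$. The fourth difference in the broken cell is again a nonzero integer. The remaining estimates are unchanged.
\end{proof}

\begin{thm}\label{thm:lower-soft}
For every integer $k\ge1$ there is a constant $c_k>0$ such that the following holds for $s\ge15$, $\kappa\ge1/c_k$, $\epsilon\le c_k\rho\kappa^{-1/k}$ and $\rho\le\alpha\le\rho\kappa$. Solving the soft version of Problem~\ref{prob} on $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$ with error $1/3$ takes at least $c_k\sqrt s\,\alpha\kappa/\epsilon$ queries. This holds for a known input state and matrices of size $\poly(s,\kappa,\rho/\epsilon)$.
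\end{thm}

\begin{proof}
The constants in $O(\cdot)$ now depend on $k$ only. Put $r=3\epsilon$. By hypothesis, we may assume that $\kappa^{1/k}r$ is below any given constant. The graph is the path $0\to1\to\cdots\to2k+1$, with $\lambda_v=vr+(v+1)\mu$ and edge weights
\[
\underbrace{r,\ \ldots,\ r}_{k},\quad\alpha\mu,\quad\underbrace{\kappa^{1/k}r,\ \ldots,\ \kappa^{1/k}r}_{k}.
\]
We take $\ket a=\ket0$ and mark the last vertex. The spectral radius is $O(1)$ and the norm is $O(\alpha)$. The diagonal is an arithmetic progression with difference $r+\mu$.

For low $\mu$ and $\kappa\ge8\theta$, we have $r\le r+\mu\le2r$. The three kinds of edges then have gains at most $1$, $8\theta/\kappa$ and $\kappa^{1/k}$. For high $\mu$, we have $|r+\mu|\ge g/2$, and the gains are $O(r)$, $O(\kappa)$ and $O(1)$. So all entries \eqref{eq:path} are $O(\kappa)$, and Lemma~\ref{lem:dag} gives $\|E\|\|E^{-1}\|=O(\kappa)$.

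The component of $\Psi(\mu)$ at vertex $0$ is the unit vector $\ket{\ell_0}$. For high $\mu$, every other component has norm $O(r+r^k\kappa)$, which is small. This proves (i). Condition (ii) holds because the middle edge vanishes at $\mu=0$.

Let $\mu=\sigma_y>0$. The eigenvalues of the block are more than $2\epsilon$ apart, so their labels are orthonormal. The norm of the marked component is therefore at least the modulus of the coefficient of $\ket{\ell_0}$, which is
\[
\frac{r^k\cdot\alpha\mu\cdot\kappa r^k}{(2k+1)!\,(r+\mu)^{2k+1}}\ge\frac{\theta}{(2k+1)!\,2^{2k+1}} .
\]
Every other component has norm $O(1+\theta\kappa^{-1/k})$, which is $O(1)$ once $\kappa\ge\theta^k$. A large constant $\theta=\theta(k)$ gives (iii), and Proposition~\ref{prop:reduction} applies.
\end{proof}

Take $s=15$, $\alpha=\rho\kappa$ and $\epsilon=c_k\rho\kappa^{-1/k}$ with $k$ large. This excludes every bound of the form $\kappa^{2-c}\poly(s,\rho/\epsilon,\log n)$, as claimed in the introduction.

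\begin{rem}
Repeated eigenvalues play no role in these bounds. Add $\zeta Z$ to every $H_y$, where $Z$ is a fixed diagonal matrix with distinct entries. The discriminants are nonzero polynomials in $\zeta$, so all these matrices have simple spectrum for small $\zeta>0$. An arbitrarily small change of $r$ then makes the spectrum of every $M_y$ simple. Our estimates are uniform over the orthonormal eigenbases of $H_y$ and over the allowed Gram matrices of labels. Both sets are compact, so the strict probability bounds in Proposition~\ref{prop:reduction} survive small perturbations.
\end{rem}

\section{Matching algorithms for real eigenvalues}\label{sec:real}

\subsection{Main idea}

As in \cite{Shao}, we prepare a history state with a linear solver and apply a Fourier transform to the clock. The weights on the clock determine the labels. Suppose that each label is the uniform superposition over $J$ consecutive grid points near the eigenvalue. Such a \emph{box} contains exactly one point from each residue class modulo $J$. Measuring the residue therefore leaves one basis state on each eigenvector, and it multiplies all the $\beta_j$ by the same factor.

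A clock of length $T$ approximates a box of width $\gamma$ to accuracy $O(1/\sqrt{\gamma T})$. We need accuracy about $1/\kappa$, so $T\approx\kappa^2/\gamma$. The linear solver costs one more factor of $\kappa$.

\subsection{Error analysis}

\begin{lem}\label{lem:labels}
For $M\in\cM(s,\rho,\alpha,\kappa)$ and any vectors $\ell_1,\ldots,\ell_n$,
\[
\frac{\|\beta\|}{\|E^{-1}\|}\min_j\|\ell_j\|\le\Big\|\sum_j\beta_j\,\ell_j\otimes\ket{E_j}\Big\|\le\|E\|\,\|\beta\|\max_j\|\ell_j\| .
\]
In particular, changing unit labels by at most $\eta<1/\kappa$ changes the normalized state by at most $2\kappa\eta$.
\end{lem}

\begin{proof}
The vector equals $(I\otimes E)\sum_j\beta_j\ell_j\otimes\ket j$, and the terms of this sum are orthogonal. The last claim follows from $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$.
\end{proof}

For the rest of this section the eigenvalues are real. Put $B=M/(2\alpha)$, and let $W=(I+iB)(I-iB)^{-1}$ be its Cayley transform. Then $W\ket{E_j}=e^{i\omega_j}\ket{E_j}$ with $\omega_j=2\arctan(\lambda_j/2\alpha)\in(-1,1)$.

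Put $\gamma=\epsilon/(2\alpha)\le1/2$. For odd $Q$ and integers $|u|<Q/2$, we read $\ket u$ as the number $2\alpha\tan(\pi u/Q)$. The function $2\alpha\tan(x/2)$ has derivative at most $2\alpha$ on $[-3/2,3/2]$. So $\ket u$ is an allowed estimate of $\lambda_j$ whenever $|\omega_j-2\pi u/Q|\le\gamma$.

\begin{lem}\label{lem:history}
Let $w_0\ge w_1\ge\cdots\ge w_T>0$. The state proportional to $\sum_{|t|\le T}w_{|t|}\ket tW^t\ket\phi$ can be prepared to any constant error with $O(\sqrt s\,\kappa T)$ queries.
\end{lem}

\begin{proof}
The vectors $\x_t=(w_{|t|}/w_0)W^t\ket\phi$ form the solution of
\[
\x_0=\ket\phi,\qquad(I\mp iB)\x_{\pm t}-\frac{w_t}{w_{t-1}}(I\pm iB)\x_{\pm(t-1)}=0\quad(1\le t\le T).
\]
The coefficient matrix is $O(s)$-sparse and has norm $O(1)$, and its oracles cost $O(1)$ queries. Conjugating it by $I\otimes E$ gives a direct sum of scalar systems of size $2T+1$. By forward substitution, each nonzero entry of the inverse of a scalar system has modulus at most $w_t/w_{t'}\le1$ for some $t\ge t'$. So the full inverse has norm at most $\kappa(2T+1)$, and Proposition~\ref{prop:sparse}(a) applies.
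\end{proof}

\subsection{Main results}

Write $\sinc x=(\sin x)/x$, with $\sinc0=1$.

\begin{algorithm}[ht]
\caption{Sharp labels for real eigenvalues}\label{alg:sharp}
\begin{algorithmic}[1]
\REQUIRE $M\in\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$ and $\ket\phi$. Parameters $T=\lceil C\kappa^2/(\gamma\delta^2)\rceil$ for a large constant $C$, $Q=2T^3+1$, $J_0=\lfloor\gamma Q/2\pi\rfloor$ and $b_0=\pi J_0/Q$.
\ENSURE A mixture of valid states with sharp labels, up to error $\delta$.
\STATE Prepare the state of Lemma~\ref{lem:history} with $w_t=1/\max\{1,b_0t\}$.
\STATE Draw $J$ uniformly from $\{J_0,\ldots,2J_0-1\}$ and put $b=\pi J/Q$. Multiply $\ket t$ by $\sinc(bt)/w_{|t|}\in[-1,1]$ by rotating and measuring an ancilla. On failure, return to step 1.
\STATE Apply the inverse Fourier transform of order $Q$ to the clock, obtaining a register $\ket u$.
\STATE Measure $u\bmod J$ and return the remaining state.
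\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper-sharp}
For every constant error $\delta$, Algorithm~\ref{alg:sharp}, stopped after a constant number of attempts, solves the sharp version of Problem~\ref{prob} on $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$ with $O(\sqrt s\,\alpha\kappa^3/\epsilon)$ queries.
\end{thm}

\begin{proof}
Suppose first that step 1 is exact. Note that $\gamma/4\le b_0\le b\le\gamma$.

We show that step 2 succeeds with constant probability for every value of the clock. Put $x=b_0|t|$ and $z=J/J_0\in[1,2)$. If $x\le1$, the multiplier is at least $\sinc2$. If $x>1$, its square is at least $\sin^2(xz)/4$, and
\[
\int_1^2\sin^2(xz)\,dz=\frac12-\frac{\sin x\cos3x}{2x}\ge\frac{1-\sin1}{2}.
\]
The average over $J$ differs from this integral by $O(x/J_0)=O(T/Q)$. This proves the claim.

Now fix $J$. Let $\chi$ be the $2\pi$-periodic indicator of $[-b,b)$, and let
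\[
\chi_T(x)=\frac b\pi\sum_{|t|\le T}\sinc(bt)e^{itx}
\]
be its partial Fourier sum. After step 3, the state is proportional to \eqref{eq:valid} with labels $J^{-1/2}\sum_u\chi_T(\omega_j-2\pi u/Q)\ket u$. If $\chi_T$ is replaced by $\chi$, the label becomes a box on exactly $J$ consecutive integers, all of which are allowed estimates of $\lambda_j$.

By Parseval's identity, the mean of $|\chi-\chi_T|^2$ over a period is at most $\sum_{|t|>T}(\pi t)^{-2}=O(1/T)$. This function has total variation $O(T^2)$, because $\chi_T$ and $\chi_T'$ are both $O(T)$. So its mean over any $Q$ equally spaced points is $O(1/T+T^2/Q)=O(1/T)$. The squared distance from each label to its box is therefore $O(Q/(JT))=O(1/(\gamma T))$.

By Lemma~\ref{lem:labels}, the state is within $O(\kappa/\sqrt{\gamma T})\le\delta/3$ of the state with box labels. On that state, every outcome of step 4 leaves a valid state with sharp labels.

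An error in step 1 grows by only a constant factor in step 2, so it can be kept below $\delta/3$. A constant number of attempts all fail with probability at most $\delta/3$. By Lemma~\ref{lem:history}, the cost is $O(\sqrt s\,\kappa T)$.
\end{proof}

\begin{thm}\label{thm:upper-soft}
For every constant error $\delta$, the soft version of Problem~\ref{prob} on $\cM_{\mathbb R}(s,\rho,\alpha,\kappa)$ can be solved with $O(\sqrt s\,\alpha\kappa\epsilon^{-1}\log(2\alpha\kappa/\epsilon))$ queries.
\end{thm}

\begin{proof}
For an integer $R\ge1$, put $D=\lceil\pi/\gamma\rceil$, $T=2RD$, $Q=8T+1$ and
\[
K(x)=\left(\frac{\sin((2D+1)x/2)}{(2D+1)\sin(x/2)}\right)^{2R}=\sum_{|t|\le T}w_{|t|}e^{itx}.
\]
The coefficients are a convolution power of the uniform distribution on $\{-D,\ldots,D\}$. So they are positive, nonincreasing in $|t|$, and sum to $1$. Apply Lemma~\ref{lem:history} and the inverse Fourier transform of order $Q$. Up to a common factor, the labels are $\sum_uK(\omega_j-2\pi u/Q)\ket u$.

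By Parseval's identity, their norm does not depend on $j$. It is at least $1/2$, since the nearest grid point has $K\ge\cos(\pi/8)$. If $|\omega_j-2\pi u/Q|>\gamma$, the coefficient of $\ket u$ is at most $(\pi/((2D+1)\gamma))^{2R}\le4^{-R}$. So each normalized label is within $O(\sqrt Q\,4^{-R})$ of an allowed soft label. By Lemma~\ref{lem:labels}, it suffices to take $R=O(\log(2\alpha\kappa/\epsilon))$.
\end{proof}

\section{Matrices with complex eigenvalues}\label{sec:complex}

For complex eigenvalues, the powers of $W$ can grow exponentially. We keep the boxes, now in two dimensions, and prepare them from an area integral of the resolvent.

\subsection{Main result}

\begin{thm}\label{thm:complex}
For every constant error $\delta$, the sharp version of Problem~\ref{prob} on $\cM(s,\rho,\alpha,\kappa)$ can be solved for every input state with $\wO(\sqrt s\,\alpha\kappa^3/\epsilon)$ queries.
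\end{thm}

\subsection{Proof of Theorem \ref{thm:complex}}

Rescale so that $\alpha=1$. Fix a small absolute constant $c$ and then a large one $C$. The implied constants in the error estimates below are independent of $c$, $C$ and $\delta$. Put
\[
J=\Big\lceil\frac{C\kappa^2}{\delta^2}\Big\rceil,\quad d=\frac{\epsilon}{2J},\quad\Gamma=\frac{\sqrt J}{\epsilon},\quad h=\Gamma^{-6},\quad\Lambda=\kappa\sqrt{\log(1/h)},\quad\xi=\frac{c\delta}{\Gamma\Lambda^2}.
\]
Since $\Gamma\ge\sqrt C\kappa/\delta$, a large $C$ ensures that $h\le\xi$ and $\kappa\Gamma^3h\le c\delta$.

\paragraph{The labels.}
Let $\ket{\square_u}=J^{-1/2}\sum_{v=u}^{u+J-1}\ket v$. Consecutive boxes are at distance $\sqrt{2/J}$. Fix a smooth function $\psi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, and define
\[
q((u+t)d)=(1-\psi(t))\ket{\square_u}+\psi(t)\ket{\square_{u+1}}\qquad(u\in\mathbb Z,\ 0\le t<1).
\]
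Then $\|q\|\le1$, $\|q'\|=O(\Gamma)$ and $\|q''\|=O(\Gamma/d)=O(\Gamma^3)$. Fix a smooth cutoff $\chi$ that equals $1$ for $|z|\le1$ and vanishes for $|z|\ge2$. Put
\[
\ell(z)=\chi(z)\,q(\operatorname{Re}z)\otimes q(\operatorname{Im}z),\qquad\Psi=\sum_j\beta_j\,\ell(\lambda_j)\otimes\ket{E_j}.
\]
The map $\ell$ takes values in a finite-dimensional space. Its first derivatives are $O(\Gamma)$ and its second derivatives are $O(\Gamma^3)$.

Read $\ket v\ket{v'}$ as the number $(v+iv')d$. Each $\ell(\lambda_j)$ is within $2\sqrt{2/J}$ of a product of two boxes, all of whose points are within $\epsilon$ of $\lambda_j$. Measuring both coordinates modulo $J$ turns such box labels into sharp labels. By Lemma~\ref{lem:labels}, it suffices to prepare $\Psi/\|\Psi\|$ with error $\delta/2$. The same lemma gives
\begin{equation}\label{eq:beta}
\|E\|\,\|\beta\|\le2\kappa\|\Psi\| .
\end{equation}

\paragraph{Discretization.}
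The Cauchy--Pompeiu formula for a smooth function with compact support reads
\begin{equation}\label{eq:CP}
\ell(\lambda)=\frac1\pi\int_{\mathbb C}\frac{\bar\partial\ell(z)}{\lambda-z}\,d^2z .
\end{equation}
Let $z$ range over the points of $h\mathbb Z+ih\mathbb Z$ with $|z|\le3$. Put $r_z(\lambda)=1/(\lambda-z)$ if $|\lambda-z|\ge h$, and $r_z(\lambda)=0$ otherwise. Write $r_z(M)=E\diag(r_z(\lambda_j))E^{-1}$, and define
\begin{align*}
A&=\sum_z\ket z\bra z\otimes(M-z), & R&=\sum_z\ket z\bra z\otimes r_z(M),\\
\bb&=h\sum_z\ket z\ket\phi, & V&=\frac h\pi\sum_z\bar\partial\ell(z)\bra z\otimes I .
\end{align*}
Then $\|A\|\le4$. There are $O(h^{-2})$ grid points, so $\|V\|=O(\Gamma)$. The operator $R$ is used only in the analysis.

\begin{lem}\label{lem:five}
We have
\[
\|R\bb\|=O(\Lambda)\|\Psi\|,\qquad\|AR\bb-\bb\|=O(\kappa h)\|\Psi\|,\qquad\|VR\bb-\Psi\|=O(\kappa\Gamma^3h)\|\Psi\|,
\]
\[
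\|VR\|=O(\Gamma\Lambda),\qquad\|V-VRA\|=O(\kappa\Gamma h).
\]
\end{lem}

\begin{proof}
We use three scalar facts, each valid for $|\lambda|\le1$. First, $h^2\sum_z|r_z(\lambda)|^2=O(\log(1/h))$. Second, $1-(\lambda-z)r_z(\lambda)$ equals $1$ at no more than four grid points and vanishes at the others. Third,
\[
\Big\|\frac{h^2}{\pi}\sum_zr_z(\lambda)\bar\partial\ell(z)-\ell(\lambda)\Big\|=O(\Gamma^3h).
\]
To see the third, split \eqref{eq:CP} into squares of side $h$ centred at the grid points. The squares with centre within $3h$ of $\lambda$ contribute $O(\Gamma h)$ to both the sum and the integral. On the other squares, the integrand has gradient $O(\Gamma^3/|z-\lambda|+\Gamma/|z-\lambda|^2)$. Their total error is $O(\Gamma^3h+\Gamma h\log(1/h))=O(\Gamma^3h)$.

The three vector bounds follow from these three facts, in order, by Lemma~\ref{lem:labels} and \eqref{eq:beta}. Each of the two operators has the form $(I\otimes E)(\bigoplus_jX_j)(I\otimes E^{-1})$, so its norm is at most $\kappa\max_j\|X_j\|_F$. The first two facts bound these Frobenius norms by $O(\Gamma\sqrt{\log(1/h)})$ and $O(\Gamma h)$, respectively.
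\end{proof}

\paragraph{The linear system.}
The matrix $A$ may be singular, so we use the solution of minimum norm of
\begin{equation}\label{eq:system}
S\begin{pmatrix}\x\\ \mathbf v\\ \mathbf y\end{pmatrix}=\begin{pmatrix}\bb\\0\end{pmatrix},\qquad
S=\begin{pmatrix}A&\xi I&0\\V/\Gamma&0&-I/(\Gamma\Lambda)\end{pmatrix}.
\end{equation}
The equations say that $\mathbf v=(\bb-A\x)/\xi$ and $\mathbf y=\Lambda V\x$. By Lemma~\ref{lem:five} and $h\le\xi$, the choice $\x=R\bb$ gives a solution of norm $O(\Lambda)\|\Psi\|$. The solution of minimum norm is no longer than this one, so it satisfies
\[
\|\x\|=O(\Lambda)\|\Psi\|,\qquad\|A\x-\bb\|=O(\xi\Lambda)\|\Psi\| .
\]
Now use the identity
\[
V\x-\Psi=(V-VRA)\x+VR(A\x-\bb)+(VR\bb-\Psi).
\]
Together with Lemma~\ref{lem:five}, it gives
\[
\|V\x-\Psi\|=O(\kappa\Gamma h\Lambda+\Gamma\Lambda^2\xi+\kappa\Gamma^3h)\|\Psi\|=O(c\delta)\|\Psi\| .
\]
For small $c$, the direction of $\mathbf y$ is within $\delta/4$ of that of $\Psi$. Also $\|\mathbf y\|\ge\Lambda\|\Psi\|/2$, so measuring the block of the solution state yields $\mathbf y$ with constant probability.

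Finally, $\|S\|=O(1)$, and $SS^\dagger\succeq\xi^2I$ because $\xi\le1/(\Gamma\Lambda)$. The matrix $S$ is the sum of a known matrix of norm $O(1)$ and one block $I\otimes M$. By Proposition~\ref{prop:sparse}(b), a block-encoding of $S$ with normalization $O(1)$ and error $\poly(\xi)$ costs $\wO(\sqrt s)$ queries. Proposition~\ref{prop:pinv} then prepares the solution of \eqref{eq:system} with $\wO(\sqrt s/\xi)=\wO(\sqrt s\,\kappa^3/\epsilon)$ queries. A constant number of repetitions completes the proof. \qed

\section{Conclusions}

At constant error and for sufficiently large parameters, the sharp version of Shao's problem has sparse query complexity $\Theta(\sqrt s\,\rho\kappa^4/\epsilon)$ for real eigenvalues, and the same up to logarithmic factors for complex ones. The soft version for real eigenvalues has complexity $\widetilde\Theta(\sqrt s\,\rho\kappa^2/\epsilon)$ when $\rho/\epsilon\ge\kappa^{\Omega(1)}$. The four powers of $\kappa$ have separate causes. One is the sensitivity of the eigenvalue problem, one is the ratio of the norm to the spectral radius, and two come from rounding.

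Some questions are left open. Our bounds for soft labels differ by a logarithm, and Theorem~\ref{thm:lower-soft} does not cover constant $\rho/\epsilon$. We have not determined the optimal dependence on the output error $\delta$, and we have not analyzed gate counts.

\appendix

\section{Quantum query tools: brief overview}\label{app:tools}

We use the standard sparse-access model, as in \cite{BHK,BRSL}. A value oracle returns the entry $M_{ij}$, which is treated as exact. Location oracles for rows and columns map $\ket{i,l}$ to $\ket{i,\nu(i,l)}$, where $\nu(i,1),\ldots,\nu(i,s)$ are distinct positions that include all nonzero entries. Inverse and controlled queries are allowed.

\begin{prop}[Special case of the adversary bound \cite{Amb02}]\label{prop:adv}
Let $\mathcal Y_0,\mathcal Y_1$ be disjoint nonempty sets of bit strings. Suppose that each string of $\mathcal Y_0$ is at Hamming distance one from at least $m_0$ strings of $\mathcal Y_1$, and each string of $\mathcal Y_1$ from at least $m_1$ strings of $\mathcal Y_0$. Then distinguishing the sets with bounded error takes $\Omega(\sqrt{m_0m_1})$ quantum queries.
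\end{prop}

\begin{prop}[{\cite[Theorems 4 and 2]{BHK}}; for (a), also {\cite[Theorem 8.1]{BRSL}}]\label{prop:sparse}
Let $A$ be $s$-sparse with $\|A\|\le1$.
\begin{enumerate}
\item[(a)] If $\|A^{-1}\|\le K$ and $\ket b$ can be prepared, then the state proportional to $A^{-1}\ket b$ can be prepared to trace distance $\eta$ with $O(\sqrt sK\log(1/\eta))$ queries. Success is flagged and has probability at least $1/2$.
\item[(b)] A block-encoding of $A$ with normalization $O(1)$ and error $\eta$ can be implemented with $O(\sqrt s\log(1/\eta))$ queries.
\end{enumerate}
\end{prop}

\begin{prop}[{\cite[Theorem 30]{CGJ}}]\label{prop:pinv}
Let the nonzero singular values of $S$ lie in $[1/K,1]$, and let $\ket b$ be a preparable state in the range of $S$. Suppose that $S$ has a block-encoding with normalization $O(1)$ and error at most a sufficiently small polynomial in $\eta/K$. Then $K\poly\log(K/\eta)$ uses of the block-encoding prepare, to error $\eta$, the state proportional to the minimum-norm solution of $S\x=\ket b$.
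\end{prop}

Propositions~\ref{prop:sparse}(b) and~\ref{prop:pinv} are stated in their sources for Hermitian matrices. The forms above follow by passing to the Hermitian dilation.

\section{Proof of Lemma \ref{lem:H}}\label{app:H}

For every even $N\ge4$ there is a $3$-regular graph on $N$ vertices whose spectral gap is at least an absolute constant \cite{HLW}. Let $L$ be its Laplacian divided by $6$. Then $0\preceq L\preceq I$, and the kernel of $L$ is spanned by the uniform unit vector $u$. The other eigenvalues are at least $2g$ for an absolute constant $g\le1/2$. Put $\tau=(g/30)^2$.

Let $Y$ be the $Np\times N$ matrix whose only nonzero entries are $Y_{(i,j),i}=\sqrt{\tau(1/p+y_{ij})}$. Let $X$ be the diagonal matrix with $X_{ii}=\sum_jy_{ij}-\frac12$. Then $Y^TY=\frac32\tau I+\tau X$. Define
\[
H_y=\begin{pmatrix}-\frac32\tau I&L&Y^T\\L&0&0\\Y&0&-I\end{pmatrix},\qquad e=\begin{pmatrix}u\\0\\0\end{pmatrix}.
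\]
Each row has at most $p+5$ nonzero entries, in fixed positions, and each entry depends on at most one bit of $y$.

Let $H^0$ be the matrix obtained by setting $\tau=0$. It has norm $1$ and a two-dimensional kernel containing $e$. Its other eigenvalues have modulus at least $2g$. Moreover,
\[
\|H_y-H^0\|\le\tfrac32\tau+\sqrt{2\tau}\le g/10 .
\]
This completes (a). By Weyl's inequality, $H_y$ has exactly two eigenvalues in $(-g,g)$, counted with multiplicity. One is $0$, with eigenvector $(0,u,0)$. Let $\sigma_y$ be the other, with a real unit eigenvector $f$ orthogonal to $(0,u,0)$.

Since $\|H_ye\|\le g/10$, the component of $e$ in the high eigenspaces has norm at most $1/10$. Since $e$ is orthogonal to $(0,u,0)$, the rest of $e$ is a multiple of $f$. This proves (c) and gives $|f^Te|\ge0.99$.

It remains to locate $\sigma_y$. Let $L^+$ be the pseudoinverse of $L$, and put $v=(u,\,-\tau L^+Xu,\,Yu)$. Using $LL^+=I-uu^T$ and $Lu=0$, we find
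\[
H_yv=\tau(u^TXu)\,e,\qquad\|v-e\|\le\frac{\tau}{4g}+\sqrt{2\tau}\le\frac1{10}.
\]
Taking the inner product with $f$ gives
\[
\sigma_y=\tau(u^TXu)\,\frac{f^Te}{f^Tv},\qquad\frac12\le\frac{f^Te}{f^Tv}\le2 .
\]
Finally, $u^TXu$ equals $0$ on $\mathcal Y_0$ and $1/N$ on $\mathcal Y_1$. This proves (b). \qed

\end{document}
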